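\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ham}{\mathrm{ham}}
\allowdisplaybreaks

\title{The Price of Inherited Robustness:\\ A Distribution-Free Theory of Adversarial Pre-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

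\begin{document}
\maketitle

\begin{abstract}
Downstream models trained on clean data often inherit the adversarial robustness of a pre-trained encoder. Existing explanations, e.g., \citet{xing}, assume a particular data model or leave open which tasks the encoder can solve. We prove that inheritance holds for every input distribution and all downstream tasks at once, and we determine its price. After any near-minimizer of a label-free adversarial contrastive loss is frozen, a clean-trained head has robust error at radius $\epsilon$ at most the robust Bayes error of its task at radius $K\epsilon$, plus an arbitrarily small constant. In dimension $d$, the factor $K$ has order $(d\log d)^{1/4}$ for $\ell_2$ attacks, $d^{1/2}$ for $\ell_\infty$ attacks, and $(d\log d)^{1/2}$ for $\ell_1$ attacks. No pre-training method can improve any of these orders, including the logarithms. The same rates hold for least-squares linear probes on deterministic representations. Gaussian smoothing alone needs $K$ of order at least $\sqrt d$ in the $\ell_2$ case.
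\end{abstract}

\section{Introduction}

Training a robust model is expensive, and the expense recurs with every new task. Pre-training offers a way to pay only once: a provider trains an encoder adversarially on unlabeled data, and each user fits a head on clean labeled data. Experiments show that much of the robustness survives this procedure \citep{kim,xing}.

\citet{xing} call this \emph{robustness inheritance} and explain it through feature purification \citep{allenzhu}. They study a sparse coding model and a structured class of two-layer networks, in which adversarial training favors hidden nodes that carry a single feature. In that model the robust features form a known finite list shared by all tasks.

General data come with no such list, and combinations of robust features need not be robust. The encoder must keep enough information for every task that has a robust solution. It must also discard whatever a clean-trained head could use in a fragile way. This paper asks whether one encoder can do both without knowing the tasks, whether an adversarial contrastive loss selects such an encoder, and how much is lost relative to training each task adversarially from scratch.

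Let $\OPT_\Delta$ be the smallest robust error that any classifier attains on a given task against attacks of radius $\Delta$. We seek the guarantee
\[
\text{robust error at radius $\epsilon$ after clean training}\ \le\ \OPT_{K\epsilon}+\eta
\qquad\text{for every task},
\]
and call the smallest possible $K$ the \emph{price of inheritance}. We make three contributions.

(1) We prove a distribution-free form of feature purification. Every near-minimizer of an adversarial contrastive loss produces a code that is stable under attack and from which \emph{every} sufficiently robust feature can be recovered. It is enough that adding one more unit to the encoder does not lower the loss appreciably. (Sections \ref{sec:pur} and \ref{sec:con})

(2) We deduce the guarantee above for all classification tasks, with any number of classes and any label noise. For regression we obtain it with a deterministic representation on which every linear probe is stable. (Section \ref{sec:down})

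(3) We prove matching lower bounds for all encoders. For fixed small $\eta$, the price in $\R^d$ is as follows, and no norm has a price of larger order than $\ell_1$. (Section \ref{sec:price})
\begin{center}
\begin{tabular}{l|ccc}
\hline
Attack & $\ell_1$ & $\ell_2$ & $\ell_\infty$\\\hline
Price of inheritance & $\Theta\big((d\log d)^{1/2}\big)$ & $\Theta\big((d\log d)^{1/4}\big)$ & $\Theta\big(d^{1/2}\big)$\\\hline
\end{tabular}
\end{center}

Like \citet{xing}, we study solutions of a population objective. We make no claim about the running time needed to find them.

\section{Related Works}

\paragraph{Robustness inheritance}
Besides \citet{xing}, guarantees are available in latent class models, in terms of the adversarial contrastive risk that the encoder achieves \citep{zou}. \citet{kumano} shows that adversarially pre-trained linear transformers attain the robust Bayes error in context on a family of Gaussian mixtures. That result loses nothing in the radius; in our setting, with arbitrary distributions and clean-trained heads, a loss is unavoidable.

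The closest work to our upper bounds is \citet{nguyen}. They add a worst-case Kullback--Leibler penalty to the self-supervised loss of a Gaussian encoder, and bound the downstream robust loss by the clean loss plus a multiple of the square root of the penalty. Our objective follows their design, and the stability half of Theorem \ref{thm:pur} is essentially their argument. \citet{nern} give related bounds for linear probes. Such bounds do not control the clean loss, and a constant encoder satisfies them perfectly. Controlling the clean loss for all robustly solvable tasks is the new part of our analysis.

\paragraph{Robust representations and smoothing}
\citet{zhu} propose maximizing worst-case mutual information and prove that a large value is necessary for downstream robustness. \citet{garg} construct robust features from graph eigenvectors. Gaussian smoothing \citep{cohen,salman} and padded random partitions \citep{gluch} provide stability without reference to a task. Padding costs a factor linear in the (doubling) dimension, and Proposition \ref{prop:gauss} shows that Gaussian noise costs at least order $\sqrt d$.

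\paragraph{Technical tools}
Lemma \ref{lem:unit} is an information increment argument in the spirit of the pinning lemma \citep{montanari} and correlation rounding \citep{rt}. We use the I-MMSE identity \citep{guo} and the regularization of \citet{ll}. The lower bounds build on the observation of \citet{tsipras} that clean training aggregates weak features into fragile ones, and on unique-neighbor expansion \citep{ss}. A fourth root of the dimension also occurs in lower bounds for Lipschitz extension \citep{mn}.

\section{Model Setups}\label{sec:setup}

\subsection{Data and Downstream Tasks}

The input $X$ has an arbitrary law $\mu$ on a complete separable metric space $(\X,\rho)$. An attack of radius $\epsilon$ replaces $x$ by any point of the closed ball $B(x,\epsilon)$. A \emph{task} is any joint law of $(X,Y)$ with $X\sim\mu$. In classification, $Y$ takes finitely many values and $l$ is the zero-one loss. In regression, $Y\in[-1,1]$ and $l$ is the square loss. For a predictor $f$, put
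\[
R_\epsilon(f)=\E\sup_{z\in B(X,\epsilon)}l(f(z),Y),\qquad \OPT_\epsilon=\inf_f R_\epsilon(f).
\]
Functions are Borel. Their suprema over balls are universally measurable, so these expectations are defined. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\Ent$ for Shannon entropy in nats.

A \emph{code} is a random map $x\mapsto S_x$. Let $Q_x$ be the law of $S_x$, and let $S=S_X$. A \emph{head} $h$ is a classifier that sees only the code. Its robust error is
\[
R_\epsilon(h)=\E\sup_{z\in B(X,\epsilon)}Q_z\{h\neq Y\},
\]
so the attacker knows everything except the noise drawn at test time. \emph{Clean training} minimizes $R_0(h)$ over all heads, and a minimizer is called \emph{clean-optimal}. Deterministic predictors are treated in Section \ref{sec:down}.

\subsection{Encoder}

Fix the attack radius $\epsilon>0$ and an accuracy parameter $\gamma\in(0,1/2]$. When $\X=\R^d$, we first draw an augmented \emph{view} $U=x+\sigma G$, with $G$ standard Gaussian. In a general metric space we use no view, i.e., $U$ is constant. An \emph{encoder} is a bounded function $F(x,u)\in\R^m$ of any finite width $m$. Its code is
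\begin{equation}\label{eq:code}
S_x=\big(U,\ F(x,U)+N\big),\qquad N\sim\mathcal N(0,I_m)\text{ independent}.
\end{equation}
We write $\E_{U|x}$ for expectation over the view of $x$.

\subsection{Adversarial Contrastive Loss}\label{sec:loss}

Contrastive learning scores the matching pair $(X,S)$ against pairs $(X^-,S)$, where $X^-$ is an independent input. With a score function $k$ and many negatives, the normalized InfoNCE loss \citep{oord,wang} is
$-\E k(X,S)+\E\log\E_{X^-}e^{k(X^-,S)}$.
By the Donsker--Varadhan formula, its infimum over $k$ is $-I(X;S)=-I(X;U)-I(F)$, where
\[
I(F):=I\big(X;\,F(X,U)+N\ \big|\ U\big).
\]
The term $I(X;U)$ does not involve $F$, and we drop it. The effect of an attack on the encoder is measured by
\[
a_F(x)=\sup_{z\in B(x,\epsilon)}\ \tfrac12\log\E_{U|x}\exp\big(2|F(z,U)-F(x,U)|^2\big).
\]
If $F$ ignores the view, this is the usual feature-matching loss $\sup_z|F(z)-F(x)|^2$. The penalty $A(F)$ is either the \emph{average} penalty $\E a_F(X)$ or the \emph{uniform} penalty $\sup_{x\in\X}a_F(x)$. Results hold for both unless stated otherwise. The pre-training loss is
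\begin{equation}\label{eq:loss}
\Loss(F)=-I(F)+\lambda A(F),\qquad \lambda=3H/\gamma^2,
\end{equation}
where $H\ge1$, the noise level $\sigma$, and an exponent $s$ are given by one of four settings.
\begin{center}
\begin{tabular}{clccc}
\hline
& Attack & $\sigma$ & $H$ & $s$\\\hline
(a) & any metric & no view & $1+H_\epsilon(\mu)$ & $1/2$\\
(b) & any norm on $\R^d$ & $\sqrt3\,\epsilon/\gamma$ & $d\log(21d/\gamma)$ & $1/2$\\
(c) & $\ell_2$ & $\sqrt3\,\epsilon/\gamma$ & $\min\{d\log(21d/\gamma),\,1+H_\epsilon(\mu)\}$ & $1/4$\\
(d) & $\ell_\infty$ & $\sqrt{3d}\,\epsilon/\gamma$ & $d\log(21/\gamma)$ & $1/2$\\\hline
\end{tabular}
\end{center}
Here $H_\epsilon(\mu)$ is the infimum of $\Ent(q(X))$ over countably valued maps $q$ with $\rho(X,q(X))\le\epsilon$ almost surely. It is at most the logarithm of the covering number of the support, and is assumed finite in (a). In (b), we use John's theorem to choose coordinates with $|x-z|\le\rho(x,z)\le\sqrt d\,|x-z|$. In (d), we use the uniform penalty and only allow encoders that ignore their argument $u$; the view is still part of the code.

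\begin{definition}\label{def:stat}
An \emph{expansion} of $F$ is an allowed encoder $F'=(\sqrt{1-\theta}\,F,\ b)$, where $\theta\in(0,1)$ and the new \emph{unit} $b(x,u)$ takes values in $[-1,1]$. For $\tau\in(0,1]$, the encoder $F$ is \emph{$\tau$-stationary} if $\Loss(F)\le\tau$ and $\Loss(F')\ge\Loss(F)-\tau$ for every expansion $F'$.
\end{definition}

The zero encoder has loss $0$. Hence every $F$ with $\Loss(F)\le\inf\Loss+\tau$ is $\tau$-stationary.

\section{Feature Purification without a Data Model}\label{sec:pur}

This section identifies the features that must be kept, and explains why the loss \eqref{eq:loss} keeps them. All proofs are in the appendix.

\subsection{Robust Features}

A \emph{$\Delta$-robust feature} is any $(2/\Delta)$-Lipschitz function $g:\X\to[-1,1]$. These functions take the place of the dictionary in a sparse coding model, because they account for all robust predictors.

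\begin{lemma}\label{lem:env}
For every $f:\X\to[-1,1]$ and $\Delta>0$, there is a $\Delta$-robust feature $g$ such that $\inf_{B(x,\Delta)}f\le g(x)\le f(x)$ for all $x$.
\end{lemma}

\subsection{Stable Codes Have Bounded Capacity}

An encoder with a small penalty can hardly distinguish nearby inputs, which limits the information it carries.

\begin{lemma}\label{lem:cap}
In each setting, $I(F)\le H(1+A(F))$ for every encoder. Consequently:

(1) $\Loss\ge-H$, and every $\tau$-stationary encoder has $A(F)\le\gamma^2$.

(2) There is a $\tau$-stationary encoder of width at most $H/\tau$.
\end{lemma}

\subsection{A Missing Feature Would Lower the Loss}

For a random variable $V$, let $\res(V)=\|V-\E[V\mid S]\|$ be the error of recovering $V$ from the code. If a unit has large $\res$, adding it yields new information. If it also moves little under attack, adding it costs little. A stationary encoder therefore already contains it.

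\begin{lemma}\label{lem:unit}
Let $F$ be $\tau$-stationary and let $\theta>0$. Suppose that an allowed unit $b$ satisfies
\begin{equation}\label{eq:quiet}
\E_{U|x}\exp\Big(\frac{2(b(z,U)-b(x,U))^2}{\theta}\Big)\le e^2\qquad\text{whenever }\rho(x,z)\le\epsilon .
\end{equation}
Then $\res(b(X,U))\le 4\sqrt{\theta H}/\gamma+2\sqrt\tau$.
\end{lemma}

The lemma tests one unit at a time against the same encoder. No union bound over features or tasks is needed.

\section{Purification in Adversarial Contrastive Learning}\label{sec:con}

\subsection{First-Order vs Second-Order Sensitivity}

\paragraph{Intuition}
Treat $\gamma$ as a constant. A $\Delta$-robust feature moves by about $\epsilon/\Delta$ under attack. Used directly as a unit, it satisfies \eqref{eq:quiet} with $\theta\approx(\epsilon/\Delta)^2$, so it is retained once $\Delta\gg\epsilon H^{1/2}$.

Euclidean space has a cheaper unit with almost the same value. Approximate $g$ by a function $\tilde g$ whose curvature is of order $\Delta^{-2}$. Then evaluate its \emph{tangent plane at the input} at the \emph{view}:
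\begin{equation}\label{eq:tangent}
b(x,u)=\mathrm{clip}_{[-1,1]}\big(\tilde g(x)+\langle\nabla\tilde g(x),\,u-x\rangle\big).
\end{equation}
For fixed $u$, the first-order dependence on $x$ cancels. It is carried by the view, which is shared by all units. The view lies at distance about $\epsilon\sqrt d$ from $x$, but it enters \eqref{eq:tangent} only through one linear functional, so no factor of $d$ appears. This unit has $\theta\approx(\epsilon/\Delta)^4$, and $\Delta\gg\epsilon H^{1/4}$ suffices. The construction is used only in the proof; the loss does not refer to it.

\paragraph{Theory}
Define
\[
\err(\Delta)=\frac{26\,\epsilon H^{s}}{\gamma\Delta}+2\sqrt\tau .
\]

\begin{theorem}[Purification]\label{thm:pur}
In each of the settings (a)--(d), the code of every $\tau$-stationary encoder has the following properties.

(1) \textbf{It is stable:} $\E\sup_{z\in B(X,\epsilon)}\TV(Q_z,Q_X)\le\gamma$. With the uniform penalty, moreover, $\chi^2(Q_z\|Q_x)\le3\gamma^2$ whenever $\rho(x,z)\le\epsilon$.

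(2) \textbf{It retains all robust features:} $\res(g(X))\le\err(\Delta)$ for every $\Delta>0$ and every $\Delta$-robust feature $g$.
\end{theorem}

Purification is here a property of the information in the code, and says nothing about individual coordinates. Every bounded statistic of the code has a stable mean, and every robust feature is approximately such a statistic. By Lemma \ref{lem:cap}, for fixed $\gamma$ and $\tau$, width $O(d\log d)$ is enough to achieve this for all robust features together.

\subsection{Discussion}

\citet{xing} observe in experiments that augmentation alone does not give robustness. In our setting the view is stable, but it loses robust features. The learned part of the code is needed to get below $\sqrt d$, however well the view is denoised.

\begin{proposition}\label{prop:gauss}
For all large $d$ there is a distribution on $\ell_2^d$ with the following property, where $\epsilon=1$ and $\Delta=\sqrt d/3000$. For every $\sigma>0$, there is a binary task on which every clean-optimal head for the code $S_x=x+\sigma G$ has $R_\epsilon(h)\ge\OPT_\Delta+1/5$.
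\end{proposition}

Maximizing information without a penalty fails for the opposite reason. Take two points at distance $\epsilon$, with masses $1-\eta$ and $\eta$ and different labels. If the code determines the input, the clean-optimal head has robust error $1$, whereas a constant classifier has robust error $\eta$.

\section{Robustness in Downstream Tasks}\label{sec:down}

We now freeze the encoder and train on clean data.

\begin{theorem}[Inheritance for all tasks]\label{thm:class}
In each of the settings (a)--(d), let $F$ be $\tau$-stationary. For every classification task, every head $h$, and every $\Delta>0$,
\[
R_\epsilon(h)\ \le\ \OPT_\Delta+\gamma+\err(\Delta)+\Big(R_0(h)-\inf_{h'}R_0(h')\Big).
\]
In particular, if $\tau=\gamma^2$ and $K=26H^s/\gamma^2$, every clean-optimal head satisfies $R_\epsilon(h)\le\OPT_{K\epsilon}+4\gamma$.
\end{theorem}

The bound does not depend on the number of classes. In settings (a) and (c) it adapts to the intrinsic complexity of the data. For example, if the support is covered by $n$ balls of radius $\epsilon$, then $K=O((1+\log n)^{1/4})$ for $\ell_2$ attacks in any dimension. Under any metric, such as edit distance on text, $K=O((1+\log n)^{1/2})$. A plurality vote over the noise gives a deterministic classifier with robust error at most $2R_\epsilon(h)$.

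In practice the head is often linear. Spectral truncation of the code gives a deterministic representation suited to that case.

\begin{theorem}[Linear probes]\label{thm:lin}
In each of the settings (a)--(d), let $F$ be $\tau$-stationary for the uniform penalty. Let $\psi:\X\to\R^m$ be any square-integrable representation, robust or not. From $F$, $\psi$ and $\mu$ one can construct a deterministic representation $\phi$ with at most $m$ coordinates, orthonormal in $L^2(\mu)$, such that:

(1) Every probe is stable: $\E\sup_{z\in B(X,\epsilon)}\langle w,\phi(z)-\phi(X)\rangle^2\le6\gamma^2|w|^2$ for all $w$.

(2) For every $\Delta$-robust feature $g$, distances in $L^2(\mu)$ satisfy
\[
\dist(g,\mathrm{span}\,\phi)\le\dist(g,\mathrm{span}\,\psi)+2\,\err(\Delta).
\]

(3) For each $\Delta$ there is a choice of $\psi$, independent of the task, for which the clean least-squares probe $\hat f=\langle\E[Y\phi(X)],\phi\rangle$ of every regression task satisfies
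\[
R_\epsilon(\hat f)^{1/2}\le\OPT_\Delta^{1/2}+4\gamma+2\,\err(\Delta).
\]
\end{theorem}

Parts (1) and (2) apply to a clean pre-trained model $\psi$. Given the code, that model can be made robust without labels and without increasing its dimension, while keeping the robust features it could express. Part (3) covers all tasks with linear heads, which in general requires a large $m$.

\section{The Price of Inheritance}\label{sec:price}

Put
\[
\Lambda_1=(d\log d)^{1/2},\qquad\Lambda_2=(d\log d)^{1/4},\qquad\Lambda_\infty=d^{1/2}.
\]
To see why a loss in the radius is unavoidable, consider $D$ random bits. A signed majority of the bits typically withstands order $\sqrt D$ flips, so the encoder must retain it. An encoder that retains $D$ orthogonal signed majorities also reveals much about most individual bits. Now label a rare event that depends on a few bits. A constant predictor is robust and accurate, but clean training fits the event, and the attacker can trigger it with a few flips. The logarithms arise because order $d\log d$ such bits fit into $\ell_1^d$ and $\ell_2^d$.

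\begin{theorem}[Lower bound]\label{thm:lower}
For each $\eta\in(0,1/100]$ there is $c>0$ such that the following holds for $p\in\{1,2,\infty\}$ and all large $d$. There are a finitely supported $\mu$ on $\ell_p^d$ and a radius $\epsilon$ such that, with $\Delta=c\Lambda_p\epsilon$:

(1) For every code, not necessarily of the form \eqref{eq:code}, some binary task has $\OPT_\Delta\le\eta$, while every clean-optimal head has $R_\epsilon\ge10^{-3}$.

(2) Consider any regression rule whose fitted values on the support, for labels $Y=y(X)$, are $Ty$, where $T$ is a fixed self-adjoint operator on $L^2(\mu)$ with $0\preceq T\preceq I$. Then some regression task has $\OPT_\Delta\le\eta$, while the rule has $R_\epsilon\ge1/20$.
\end{theorem}

Part (2) includes least squares and ridge regression on any representation of any dimension. Since $\eta$ is arbitrary, the theorem also rules out guarantees with a constant factor in front of $\OPT_\Delta$ and a small additive term.

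\begin{definition}
Let $K_p(d,\eta)$ be the infimum of all $K\ge1$ with the following property. For every $\mu$ on $\ell_p^d$ and every $\epsilon>0$, there is a code such that, for every classification task, every clean-optimal head has $R_\epsilon\le\OPT_{K\epsilon}+\eta$. Define $K_p^{\rm lin}(d,\eta)$ in the same way, using deterministic finite-dimensional representations, regression tasks, and least-squares linear probes.
\end{definition}

\begin{theorem}[Sharp price]\label{thm:main}
Fix $0<\eta<10^{-3}$ and $p\in\{1,2,\infty\}$. As $d\to\infty$,
\[
K_p(d,\eta)=\Theta(\Lambda_p)\qquad\text{and}\qquad K_p^{\rm lin}(d,\eta)=\Theta(\Lambda_p),
\]
with constants depending only on $\eta$. For every norm on $\R^d$, both prices are $O(\Lambda_1)$.
\end{theorem}

\section{Conclusion}

Robustness inheritance needs no generative model. An adversarial contrastive loss selects a stable code that retains all robust features, and its loss in the attack radius has the best possible order for the three standard norms.

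Several questions remain. Our encoders and heads are unrestricted functions, and our loss is a population quantity. It would be useful to know for which distributions the guarantee can be reached with polynomially many samples and gradient steps. The lower bounds are worst-case, so structured distributions may have a smaller price, and they do not apply to adversarial fine-tuning. Finally, the order of the price for $p\notin\{1,2,\infty\}$ is not determined here.

\appendix
\bigskip\noindent The appendix is organized as follows.
\begin{itemize}
\item Section \ref{app:tools}: two results quoted from the literature.
\item Section \ref{app:upper}: proofs of the upper bounds.
\item Section \ref{app:lower}: proofs of the lower bounds and of Theorem \ref{thm:main}.
\end{itemize}

\section{Quoted Results}\label{app:tools}

Apart from textbook facts, we use the following two results.

\begin{lemma}[\citealp{guo}]\label{lem:immse}
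Let $V$ be a bounded random vector and $N$ an independent standard Gaussian vector. Then $t\mapsto I(V;\sqrt t\,V+N)$ vanishes at $0$ and is concave on $[0,\infty)$. Indeed, its derivative is half the minimum mean-square error of estimating $V$, which is non-increasing in $t$.
\end{lemma}

\begin{lemma}[\citealp{ll,aa}]\label{lem:ll}
Let $g:\R^d\to\R$ be bounded and $L$-Lipschitz for the Euclidean norm, and let $t>0$. The function
\[
\tilde g(x)=\sup_y\inf_w\Big\{g(w)+\frac{|w-y|^2}{4t}-\frac{|x-y|^2}{2t}\Big\}
\]
is $L$-Lipschitz and differentiable, its gradient is $(1/t)$-Lipschitz, and $|\tilde g-g|\le tL^2$.
\end{lemma}

\section{Proofs for the Upper Bounds}\label{app:upper}

Throughout this section, $Z=F(X,U)+N$, so that $S=(U,Z)$.

\subsection{Proofs for Section \ref{sec:pur}}

\begin{proof}[Proof of Lemma \ref{lem:env}]
Let $g(x)=\inf_z\{f(z)+2\rho(x,z)/\Delta\}$. This function is $(2/\Delta)$-Lipschitz, and $-1\le g\le f$. A point $z\in B(x,\Delta)$ contributes at least $\inf_{B(x,\Delta)}f$ to the infimum. Any other point contributes at least $1$.
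\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
Let $q:\X\to\X$ be countably valued. The chain rule gives
\[
I(F)=I(q(X);Z\mid U)+I(X;Z\mid U,q(X)).
\]
The second term is at most the expected divergence of the law of $Z$ given $(X,U)$ from any reference law that depends only on $(q(X),U)$. Taking $\mathcal N(F(q(X),U),I_m)$ as the reference yields
\begin{equation}\label{eq:cap}
I(F)\le\Ent(q(X)\mid U)+\tfrac12\E|F(X,U)-F(q(X),U)|^2 .
\end{equation}
If $\rho(X,q(X))\le\epsilon$, Jensen's inequality bounds the last term by $\E a_F(X)/2\le A(F)/2$. This proves $I(F)\le H(1+A(F))$ for $H=1+H_\epsilon(\mu)$.

In $\R^d$, let $q$ round each coordinate to the nearest multiple of $w$. The integer $J_i=(q(X)_i-q(U)_i)/w$ satisfies $\E|J_i|\le1+\sigma/w$. A nonnegative integer variable with mean at most $M$ has entropy at most $1+\log(1+M)$, by comparison with the geometric law. The sign adds at most $\log2$. Since $U$ and $(J_i)_i$ determine $q(X)$,
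\begin{equation}\label{eq:grid}
\Ent(q(X)\mid U)\le d\log\big(2e(2+\sigma/w)\big).
\end{equation}

In (b) and (c), take $w=\epsilon/d$. Then $\rho(x,q(x))\le\sqrt d\,|x-q(x)|\le\epsilon$, and \eqref{eq:grid} is at most $d\log(21d/\gamma)$. The claim follows from \eqref{eq:cap}.

In (d), take $w=\epsilon\sqrt d$, so that \eqref{eq:grid} is at most $d\log(21/\gamma)=H$. The segment from $x$ to $q(x)$ splits into $\lceil\sqrt d/2\rceil\le\sqrt d$ steps of $\ell_\infty$ length at most $\epsilon$. Since the penalty is uniform and $F$ ignores the view, each step moves $F$ by at most $A(F)^{1/2}$. The last term of \eqref{eq:cap} is thus at most $dA(F)/2\le HA(F)$.

In all cases,
\[
\Loss(F)\ge-H+(\lambda-H)A(F)\ge-H+2HA(F)/\gamma^2 .
\]
If $\Loss(F)\le\tau\le H$, this gives $A(F)\le\gamma^2$, proving (1). For (2), start from the encoder of width zero, whose loss is $0$. As long as some expansion lowers the loss by more than $\tau$, take it. The process stops after at most $H/\tau$ steps.
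\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unit}]
Since $\res(b)\le1$, we may assume $\theta<1$. Let $F'=(\sqrt{1-\theta}\,F,b)$.

\emph{Penalty.} H\"older's inequality with exponents $1/(1-\theta)$ and $1/\theta$, together with \eqref{eq:quiet}, gives $a_{F'}(x)\le(1-\theta)a_F(x)+\theta$ for every $x$. Hence
\[
A(F')\le(1-\theta)A(F)+\theta .
\]

\emph{Information.} Let $N'$ and $N''$ be new independent standard Gaussians. Put $Z^\theta=\sqrt{1-\theta}\,Z+\sqrt\theta\,N''$ and $S^\theta=(U,Z^\theta)$, and write $b=b(X,U)$. Then $(S^\theta,b+N')$ is a realization of the code of $F'$, so
\[
I(F')=I(X;Z^\theta\mid U)+I(X;b+N'\mid S^\theta).
\]
By Lemma \ref{lem:immse}, applied conditionally on $U$, the first term is at least $(1-\theta)I(F)$.

For the second term, let $\pi$ be the conditional law of $b+N'$ given $S^\theta$, and let $\bar b=\E[b\mid S^\theta]$. The term equals $\E\,\KL(\mathcal N(b,1)\|\pi)$. Since $|b|\le1$, Hoeffding's lemma gives $\int e^{t(v-\bar b)}\pi(dv)\le e^{t^2}$ for all real $t$. By the Donsker--Varadhan inequality,
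\[
\KL(\mathcal N(b,1)\|\pi)\ge\sup_t\{t(b-\bar b)-t^2\}=(b-\bar b)^2/4 .
\]
Moreover $\E(b-\bar b)^2\ge\res(b)^2$, because $S^\theta$ is a function of $S$ and independent noise. Therefore
\[
I(F')\ge(1-\theta)I(F)+\res(b)^2/4 .
\]

\emph{Comparison.} Stationarity and $\Loss(F)\ge-H$ now give
\[
-\tau\le\Loss(F')-\Loss(F)\le-\theta\Loss(F)+\lambda\theta-\res(b)^2/4\le4\theta H/\gamma^2-\res(b)^2/4 .
\]
Thus $\res(b)^2\le16\theta H/\gamma^2+4\tau$.
\end{proof}

\subsection{Proof for Contrastive Learning}

\begin{proof}[Proof of Theorem \ref{thm:pur}, stability]
Let $\rho(x,z)\le\epsilon$, and let $\kappa(U)$ be the density of the view of $z$ with respect to the view of $x$. In (b)--(d),
\[
\E_{U|x}\kappa(U)^4=\exp(6|z-x|^2/\sigma^2)\le e^{2\gamma^2},
\]
and in (a), $\kappa=1$. Integrating over $N$ and applying Cauchy--Schwarz,
\[
1+\chi^2(Q_z\|Q_x)=\E_{U|x}\Big[\kappa(U)^2e^{|F(z,U)-F(x,U)|^2}\Big]\le e^{\gamma^2+a_F(x)} .
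\]
Lemma \ref{lem:cap} gives $A(F)\le\gamma^2$. With the uniform penalty we obtain $\chi^2\le e^{2\gamma^2}-1\le3\gamma^2$, since $\gamma\le1/2$. With either penalty, Pinsker's inequality and $\KL\le\log(1+\chi^2)$ give
\[
\sup_{z\in B(x,\epsilon)}\TV(Q_z,Q_x)\le\big((\gamma^2+a_F(x))/2\big)^{1/2}.
\]
By Jensen's inequality, the expectation of the right side is at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pur}, retention]
Let $g$ be a $\Delta$-robust feature and put $L=2/\Delta$. In (a), (b) and (d), the unit $b(x,u)=g(x)$ satisfies \eqref{eq:quiet} with $\theta=L^2\epsilon^2$. Lemma \ref{lem:unit} gives $\res(g(X))\le8\epsilon\sqrt H/(\gamma\Delta)+2\sqrt\tau$.

In (c), take $\tilde g$ from Lemma \ref{lem:ll} with
\[
t=\frac{5\epsilon H^{1/4}}{\gamma L},
\]
and define $b$ by \eqref{eq:tangent}. Let $|z-x|\le\epsilon$ and $U=x+\sigma G$. Before clipping, the difference between the unit's values at $(z,U)$ and $(x,U)$ is
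\[
\big[\tilde g(z)+\langle\nabla\tilde g(z),x-z\rangle-\tilde g(x)\big]+\sigma\langle\nabla\tilde g(z)-\nabla\tilde g(x),G\rangle .
\]
The bracket is at most $\epsilon^2/(2t)\le\sigma\epsilon/(2t)$ in absolute value. The last term is a centered Gaussian with standard deviation at most $\sigma\epsilon/t$. Clipping is a contraction, so for a scalar standard Gaussian $G_0$,
\[
(b(z,U)-b(x,U))^2\le(\sigma\epsilon/t)^2\big(\tfrac12+2G_0^2\big).
\]
With $\theta=16(\sigma\epsilon/t)^2$, the left side of \eqref{eq:quiet} is at most $\E e^{1/16+G_0^2/4}=\sqrt2\,e^{1/16}<e^2$. Lemma \ref{lem:unit} therefore gives
\[
\res(b(X,U))\le\frac{16\sigma\epsilon\sqrt H}{\gamma t}+2\sqrt\tau .
\]
Since $g$ takes values in $[-1,1]$, we also have
\[
\|b(X,U)-g(X)\|\le\|\tilde g(X)-g(X)\|+\sigma\|\langle\nabla\tilde g(X),G\rangle\|\le tL^2+\sigma L .
\]
The quantity $\res$ is a distance to a subspace of $L^2$, so the triangle inequality applies. Using $\sigma=\sqrt3\,\epsilon/\gamma$ and $H\ge1$,
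\[
\res(g(X))\le\Big(5+\sqrt3+\frac{16\sqrt3}{5}\Big)\frac{L\epsilon H^{1/4}}{\gamma}+2\sqrt\tau\le\frac{13L\epsilon H^{1/4}}{\gamma}+2\sqrt\tau=\err(\Delta).\qedhere
\]
\end{proof}

\subsection{Proofs for Downstream Tasks}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Stability gives $R_\epsilon(h)\le R_0(h)+\gamma$ for every head. It remains to find, for each classifier $f$, a head $h^*$ with $R_0(h^*)\le R_\Delta(f)+\err(\Delta)$.

For each class $k$, define its core $C_k=\{x:f\equiv k\text{ on }B(x,\Delta)\}$. The cores are disjoint. For a vector of signs $\omega=(\omega_k)$, apply Lemma \ref{lem:env} to $x\mapsto\omega_{f(x)}$. The resulting $\Delta$-robust feature $g_\omega$ equals $\omega_k$ on $C_k$.

Let $X'$ be a conditionally independent copy of $X$ given $S$. By Theorem \ref{thm:pur},
\[
\E(g_\omega(X)-g_\omega(X'))^2=2\,\res(g_\omega(X))^2\le2\,\err(\Delta)^2 .
\]
For uniform signs and $k\ne k'$, the mean of $(\omega_k-\omega_{k'})^2$ is $2$. Averaging over $\omega$ shows that $X$ and $X'$ lie in two different cores with probability at most $\err(\Delta)^2$.

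Put $p_k=\PP(X\in C_k\mid S)$, $p=\sum_kp_k$, and $v=p-\max_kp_k$. Given $S$, the probability of two different cores is
\[
\sum_kp_k(p-p_k)\ge pv\ge v^2 .
\]
Hence $\E v\le\err(\Delta)$. Let $h^*(S)$ be a class that maximizes $p_k$. Outside an event of probability $R_\Delta(f)$, we have $X\in C_Y$. In that case $h^*$ errs only if $X$ lies in a core other than $C_{h^*(S)}$, which has probability $\E v$. This proves the claim. The last statement of the theorem follows from $\err(K\epsilon)=3\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $\nu$ be the law of $S$. Define the contraction $P:L^2(\nu)\to L^2(\mu)$ by $Ph(x)=\int h\,dQ_x$. Its adjoint is $P^*g=\E[g(X)\mid S]$. The operator $T=PP^*$ satisfies
\begin{equation}\label{eq:T}
0\preceq T\preceq I,\qquad\langle g,(I-T)g\rangle=\E\,\Var(g(X)\mid S)=\res(g(X))^2 .
\end{equation}
Let $\Pi$ be the spectral projection of $T$ for the interval $[1/2,1]$. Then $I-\Pi\preceq2(I-T)$, so $\|g-\Pi g\|\le\sqrt2\,\res(g(X))$. On the range of $\Pi$, the operator $T$ has an inverse of norm at most $2$.

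Let $v_1,\dots,v_{m'}$ be an orthonormal basis of $\Pi(\mathrm{span}\,\psi)$, where $m'\le m$. Fix Borel versions of $h_i=P^*T^{-1}v_i$. For every $z\in\X$, set $\phi_i(z)=\int h_i\,dQ_z$ if $h_i$ is $Q_z$-integrable, and $\phi_i(z)=0$ otherwise. Then $\phi_i=Ph_i=v_i$ almost everywhere.

(1) Let $h=\sum_iw_ih_i$ and $v=\sum_iw_iv_i$. Then $\int h^2d\nu=\langle T^{-1}v,v\rangle\le2|w|^2$. For almost every $x$, all the $h_i$ lie in $L^2(Q_x)$. For such $x$ and all $z\in B(x,\epsilon)$, Cauchy--Schwarz and Theorem \ref{thm:pur} show that they are $Q_z$-integrable and that
\[
\langle w,\phi(z)-\phi(x)\rangle^2\le\chi^2(Q_z\|Q_x)\int h^2dQ_x\le3\gamma^2\int h^2dQ_x .
\]
Take the supremum over $z$ and integrate over $x$.

(2) For any $u\in\mathrm{span}\,\psi$,
\[
\|g-\Pi u\|\le\|g-\Pi g\|+\|g-u\|\le\sqrt2\,\err(\Delta)+\|g-u\|.
\]

(3) By separability, there are finitely many disjoint Borel sets of diameter at most $\gamma\Delta/4$ with total mass at least $1-\gamma^2/2$. Let $\psi$ consist of their indicators. Every $\Delta$-robust feature varies by at most $\gamma/2$ on each set, and so lies within distance $\gamma$ of $\mathrm{span}\,\psi$.

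Let $f$ be any predictor. Clipping it to $[-1,1]$ does not increase its risk. The feature $g$ from Lemma \ref{lem:env} then satisfies $R_0(g)\le R_\Delta(f)$, by convexity of the square loss. By (2) and the optimality of least squares,
\[
R_0(\hat f)^{1/2}\le\OPT_\Delta^{1/2}+\gamma+2\,\err(\Delta).
\]
Bessel's inequality gives $|\E[Y\phi(X)]|\le1$. By (1) and Minkowski's inequality, $R_\epsilon(\hat f)^{1/2}\le R_0(\hat f)^{1/2}+3\gamma$.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{An Embedding of the Cube}

For $D$ a power of two, let $\Gamma$ be a $D\times D$ Hadamard matrix. For $x\in\{\pm1\}^D$, put $\xi_k(x)=(\Gamma x)_k/\sqrt D$. Under the uniform measure, $(\xi_k)_k$ and the coordinate functions $(x_i)_i$ are two orthonormal bases of the same space. Write $\ham$ for Hamming distance.

\begin{lemma}\label{lem:embed}
There is an absolute constant $c_0>0$ such that the following holds for $p\in\{1,2,\infty\}$ and all large $d$. There are a power of two $D\ge d/2$ and a map $\Phi:\{\pm1\}^D\to\R^d$ such that, for all $x,x'$ and $k$,
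\[
c_0\Lambda_p\min\{1,|\xi_k(x)-\xi_k(x')|\}\le\|\Phi(x)-\Phi(x')\|_p\le\ham(x,x').
\]
In particular, $\Phi$ is injective.
\end{lemma}

\begin{proof}
For $p=\infty$, let $D$ be the largest power of two that is at most $d$, and take $\Phi(x)=\Gamma x/2$, padded with zeros.

Let $p\in\{1,2\}$. Put $n=\lfloor d/2\rfloor$ and $\beta=\lfloor(\log_2n)/20\rfloor$. Let $D$ be the largest power of two that is at most $n\beta$, so $D=\Theta(d\log d)$. We use one map for close pairs and another for distant pairs. Write $j=\ham(x,x')$.

\emph{Close pairs.} Let $W$ be a random $n\times D$ matrix whose columns are independent, each the sum of $16$ independent uniform standard basis vectors. Fix a set of $j$ columns with $1\le j\le n^{2/3}$, and reveal its $16j$ draws in order. Each draw repeats an earlier row with conditional probability at most $16n^{-1/3}$. The probability of at least $4j$ repeats is thus at most
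\[
2^{16j}(16n^{-1/3})^{4j}=(2^{32}n^{-4/3})^j .
\]
There are at most $D^j$ such sets, and $\sum_{j\ge1}(2^{32}Dn^{-4/3})^j<1$ for large $d$. Fix a $W$ for which every such set has fewer than $4j$ repeats. Then at least $8j$ rows are drawn exactly once by the set. If $x$ and $x'$ differ exactly on this set, $W(x-x')$ equals $\pm2$ in each of these rows. Therefore
\[
\|W(x-x')\|_p^p\ge j\qquad\text{if }j\le n^{2/3}.
\]

\emph{Distant pairs.} Split the $D$ bits into at most $n$ blocks of size at most $\beta$. Let $V(x)\in\R^n$ record, for each block with bits $x_{(1)},x_{(2)},\dots$, the number $\sum_i2^{-i}x_{(i)}$. Different values of a block give numbers at least $2^{-\beta}\ge n^{-1/20}$ apart. At least $j/\beta$ blocks differ, so for large $d$,
\[
\|V(x)-V(x')\|_p^p\ge n^{2/3-1/10}/\beta\ge\sqrt D\qquad\text{if }j>n^{2/3}.
\]

Let $\Phi(x)=(Wx,V(x))/33$, padded with a zero if $d$ is odd. One flip moves $Wx$ by $32$ and $V(x)$ by at most $1$ in $\ell_1$, which proves the upper bound. For the lower bound, we have shown that $33\|\Phi(x)-\Phi(x')\|_p\ge\min\{j,\sqrt D\}^{1/p}$. Since $j\ge\sqrt D\,|\xi_k(x)-\xi_k(x')|/2$, the right side is at least $\frac12D^{1/(2p)}\min\{1,|\xi_k(x)-\xi_k(x')|\}$.
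\end{proof}

\subsection{Proofs for Section \ref{sec:price}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Identify the cube with its image under $\Phi$, and let $\mu$ be uniform on it. Put
\[
r=\lceil10^4/\eta\rceil,\qquad\epsilon=r,\qquad\zeta=\eta/8,\qquad\Delta=c_0\Lambda_p\zeta/2 .
\]
Then $\Delta=c\Lambda_p\epsilon$ with $c$ depending only on $\eta$. Take $d$ so large that $D\ge\max\{r,\zeta^{-2}\}$ and $\E|\xi_k|\ge0.79$. The latter is possible because $\E|\xi_k|\to\sqrt{2/\pi}$.

\emph{Step 1: majorities are robust.} Let $y_k=\mathrm{sign}(\xi_k)$, with $\mathrm{sign}(0)=1$. Classify $z\in\R^d$ by the label $y_k(x')$ of a nearest support point $x'$. If $z\in B(x,\Delta)$, then $x'$ is within $2\Delta$ of $x$, and Lemma \ref{lem:embed} gives $|\xi_k(x)-\xi_k(x')|\le\zeta$. An error therefore requires $|\xi_k(x)|\le\zeta$. The values of $\xi_k$ are spaced $2/\sqrt D$ apart and each has probability at most $1/\sqrt D$. So this event has probability at most $\zeta+D^{-1/2}\le\eta/4$. The task $Y=y_k(X)$ thus has $\OPT_\Delta\le\eta$ under both losses.

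\emph{Step 2: retaining majorities reveals bits.} Let $0\preceq T\preceq I$, and suppose $\|Ty_k-y_k\|\le\delta<0.79$ for all $k$. Then
\[
\langle\xi_k,T\xi_k\rangle\ge\|T\xi_k\|^2\ge\langle T\xi_k,y_k\rangle^2=\langle\xi_k,Ty_k\rangle^2\ge(0.79-\delta)^2 .
\]
Since $\sum_k\langle\xi_k,T\xi_k\rangle=\sum_i\langle x_i,Tx_i\rangle$, there is a set $J$ of $r$ coordinates on which the average of $\langle x_i,Tx_i\rangle$ is at least $(0.79-\delta)^2$. For $\omega\in\{\pm1\}^J$, define
\[
M_\omega(x)=\frac1r\sum_{i\in J}\omega_ix_i\in[-1,1].
\]
Let $X^\omega$ be $X$ with its coordinates in $J$ overwritten by $\omega$. By Lemma \ref{lem:embed}, this is an attack of radius at most $\epsilon$. If $\omega$ is uniform and independent of $X$, then $X^\omega$ is uniform on the cube and $\omega$ is its restriction to $J$. Consequently
\begin{equation}\label{eq:trigger}
\E\,(TM_\omega)(X^\omega)=\frac1r\sum_{i\in J}\langle x_i,Tx_i\rangle\ge(0.79-\delta)^2 .
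\end{equation}

\emph{Step 3: regression.} If the rule has $R_\epsilon\ge1/20$ on some task $y_k$, we are done by Step 1. Otherwise Step 2 applies with $\delta=20^{-1/2}$, and \eqref{eq:trigger} is at least $0.3$. Since $\E M_\omega(X)=0$, Jensen's inequality gives
\[
\E\big((TM_\omega)(X^\omega)-M_\omega(X)\big)^2\ge0.09 .
\]
For some $\omega$, the rule therefore has $R_\epsilon\ge0.09$ on the task $Y=M_\omega(X)$. The zero predictor has risk $1/r\le\eta$ on this task at every radius. This proves (2).

\emph{Step 4: classification.} Given a code, define $T=PP^*$ as in the proof of Theorem \ref{thm:lin}; the relations \eqref{eq:T} hold for any code. If the optimal clean error on some task $y_k$ is at least $10^{-3}$, we are done by Step 1. Otherwise, since the conditional variance of a sign is at most four times its conditional Bayes error,
\[
\|y_k-Ty_k\|^2\le\langle y_k,(I-T)y_k\rangle=\E\,\Var(y_k(X)\mid S)\le0.004 .
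\]
Step 2 applies with $\delta=0.064$, and \eqref{eq:trigger} is at least $0.52$.

Consider the tasks $Y_\omega=1\{M_\omega(X)\ge0.01\}$. Chebyshev's inequality gives $\PP(Y_\omega=1)\le10^4/r\le\eta$, so $\OPT_\Delta\le\eta$. For each fixed $\omega$, let $\pi_\omega(S)=\PP(Y_\omega=1\mid S)$. Since $M_\omega(X)\le0.01+Y_\omega$, we have $P^*M_\omega\le0.01+\pi_\omega$ almost surely. Every point of the cube has positive mass, so almost sure statements about $S$ also hold for $S_{X^\omega}$. By \eqref{eq:trigger},
\[
\E\,\pi_\omega(S_{X^\omega})\ge0.51,\qquad\text{and hence}\qquad\PP\big(\pi_\omega(S_{X^\omega})>1/2\big)\ge0.02 .
\]
Fix an $\omega$ for which the last probability is at least $0.02$. Every clean-optimal head for $Y_\omega$ outputs $1$ almost surely where $\pi_\omega>1/2$. Its robust error is thus at least $0.02-\eta\ge0.01$. This proves (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
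Use setting (b) for $\ell_1$ and for general norms, (c) for $\ell_2$, and (d) for $\ell_\infty$, each with the uniform penalty. Take $\gamma=\eta/100$, $\tau=\gamma^2$ and $K=26H^s/\gamma^2$. A $\tau$-stationary encoder exists by Lemma \ref{lem:cap}. Theorem \ref{thm:class} gives $R_\epsilon\le\OPT_{K\epsilon}+4\gamma$ for classification. Theorem \ref{thm:lin} gives $R_\epsilon^{1/2}\le\OPT_{K\epsilon}^{1/2}+10\gamma$ for regression, where $\OPT_{K\epsilon}\le1$. Both excess risks are at most $\eta$. Since $\OPT_\Delta$ is non-decreasing in $\Delta$, the values of $H$ in Section \ref{sec:loss} give the upper bounds.

For the lower bounds, apply Theorem \ref{thm:lower} with a parameter $\eta'>0$ such that $\eta+\eta'<10^{-3}$. The required guarantee then fails for every $K\le c\Lambda_p$.
\end{proof}

\subsection{Proof for Gaussian Smoothing}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
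Let $a=10^{-3}$. By the Gilbert--Varshamov bound, there is a set $\mathcal C\subset\{\pm a\}^d$ of at least $e^{d/8}$ points that pairwise differ in at least $d/4$ coordinates. Let $x_0=10e_1$ and $x_1=11e_1$. Give mass $1/2$ uniformly to $\mathcal C$, mass $0.45$ to $x_0$, and mass $0.05$ to $x_1$. Each point of $\mathcal C$ is at distance at least $a\sqrt d=3\Delta$ from every other support point.

Suppose $\sigma\le1/10$, and take $Y=1\{X=x_1\}$, so that $\OPT_\Delta\le0.05$. Thresholding the first coordinate of the code at $10.5$ has clean error below $10^{-6}$. A clean-optimal head therefore outputs $1$ at $x_1$ with probability at least $0.99$. Moving $x_0$ to $x_1$ gives $R_\epsilon(h)\ge0.44$.

Suppose $\sigma>1/10$. Label $x_0$ and $x_1$ by $+1$, and label $\mathcal C$ by independent uniform signs $\omega_x$. Every such task has $\OPT_\Delta=0$. Condition on $X\in\mathcal C$, and let $p_x$ be the posterior probability of $x$ given the code. We have $I(X;S)\le da^2/(2\sigma^2)\le50a^2d$, so Fano's inequality gives $\E\max_xp_x\le0.01$ for large $d$. Averaging over the signs,
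\[
\E\Big|\sum_xp_x\omega_x\Big|\le\Big(\E\sum_xp_x^2\Big)^{1/2}\le0.1 .
\]
For some choice of signs, every head thus has conditional error at least $0.45$ on $\mathcal C$. Hence $R_\epsilon(h)\ge R_0(h)\ge0.225$.
\end{proof}

\end{document}
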